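\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{A Sharp Threshold for Safe Exploration in Model-based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when a nonlinear system with bounded inputs can be learned safely along a single trajectory. The dynamics are known near an equilibrium, and elsewhere only a bound $L$ on their $C^\alpha$ norm is available. For every feedback linearizable plant with largest relative degree $\rho\geq2$ and all large $L$, we show that the largest disturbance under which safe exploration is possible has order $L^{-(\rho-1)/(\rho\alpha-\rho+1)}$, provided $\alpha>1-1/\rho$. Below this level, a dynamic programming scheme that is given no barrier function and no excitation condition never violates the constraints and learns, in time polynomial for fixed dimension, a policy that competes with every safe motion deformable to rest. The level does not depend on the horizon. Above it, or whenever $\alpha\leq1-1/\rho$, every safe learner is confined forever by an explicit barrier. The positive result extends to plants that are not feedback linearizable, and for robot arms among arbitrary obstacles it competes with all safe motions.
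\end{abstract}

\end{frontmatter}

\section{Introduction}
A controller that learns on a physical system can certify a motion only where it has a model, and can improve the model only where it has moved. Safe model-based reinforcement learning (MBRL) breaks this circle by extrapolating a short distance beyond the data, moving there, and repeating \cite{Berkenkamp,Koller,Fisac}. Control barrier functions (CBFs) \cite{Ames} offer a shortcut when the input can overpower the uncertainty. Cohen and Belta \cite{CohenBelta} exploit this to learn a value function online while a barrier-based controller guarantees safety. Their setting has a known input matrix, unbounded inputs, and a constraint of relative degree one. The learned value function is that of the unconstrained problem, and convergence rests on conditions that cannot be checked beforehand.

Here we ask whether the constrained value function can be learned safely once these advantages are removed. The answer comes from comparing two lengths. A plant of relative degree $\rho$ can correct an error of size $\ell^\rho$ in time $\ell$. A model error $\eta$ produces an error $\eta\ell$ in the same time, so feedback can place the state to within about $\eta^{\rho/(\rho-1)}$. Meanwhile, data of accuracy $\eta$ can be extrapolated over a distance of about $(\eta/L)^{1/\alpha}$. We prove that, up to constant factors, safe exploration is possible exactly when the first length is smaller than the second.

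\paragraph*{Related work}
Several methods keep an unknown system safe with the help of a CBF \cite{CohenBelta,Capone,Mesbah}, and data-driven differential inclusions support control along a single trajectory \cite{Djeumou}. Guarantees of both safety and optimality are given in \cite{As,Wendl}, with resets and with constraints on an expected cost. The scheme of \cite{Yang} converges to a fixed point between a model and its feasible zone, which may be much smaller than the true feasible zone. The closest positive result is that of Prajapat et al.\ \cite{Prajapat}, who learn without resets a near-optimal policy among those connected to an initial safe policy. We adopt the same kind of benchmark. Their analysis is in discrete time and requires the model error and the noise to be small relative to sums of powers of a closed-loop Lipschitz constant. These sums grow exponentially with the horizon when that constant exceeds one. On the negative side, Xie and Guo \cite{XieGuo} found the critical Lipschitz constant for stabilizing scalar discrete-time systems, and the controllability index is known to govern the difficulty of learning linear controllers \cite{Tsiamis}. Saligrama \cite{Saligrama} derives regret lower bounds from the information that a safe controller can gather before it commits to an action. Our lower bound also rests on commitment, which we measure by a predicted peak similar to the high relative degree CBFs of \cite{Breeden}. We are not aware of earlier matching conditions on noise and smoothness for the safe exploration of nonlinear systems.

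\paragraph*{Contributions}
Let $\kappa\coloneqq\rho\alpha-\rho+1$ and
\begin{equation}\label{eq:etastar}
\eta_*\coloneqq\begin{cases}L^{-(\rho-1)/\kappa},&\kappa>0,\\0,&\kappa\leq0,\end{cases}
\end{equation}
so that $\eta_*=L^{1-\rho}$ for Lipschitz models. We make three contributions. First, on any smooth plant, no safe learner can extend the explored range of an output of relative degree $\rho\geq2$ at a speed greater than a multiple of $\eta_*$. If it must guard against disturbances larger than a multiple of $\eta_*$, exploration stops altogether (Theorem \ref{thm:lower}). Second, we give a safe learner whose accuracy requirement for exploration is independent of the horizon, and which returns a near-optimal certified value function (Theorem \ref{thm:upper}). It applies to nonparametric models and to linearly parameterized ones, for which the number of experiments is nearly linear in the number of parameters. Third, the two bounds on the disturbance match for each feedback linearizable plant (Theorem \ref{thm:sharp}). An example shows that exploration can take exponential time when control authority is lost along part of a motion.

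\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\cB_s(x)$ for the closed ball of radius $s$ about $x$, $\mathrm{Int}(\cC)$ for the interior of $\cC$, and $z_+=\max\{z,0\}$. Gradients are row vectors and $L_fy=\nabla y\,f$. For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, the norm $\|\cdot\|_{C^\alpha}$ is the maximum of the supremum norms of the derivatives of orders $0,\dots,k$ and the $(\alpha-k)$-H\"older seminorm of the $k$th derivative. \emph{Smooth} functions are taken to be bounded with bounded derivatives of all orders. This loses nothing, since only their values near a compact set matter. Unnumbered constants $c,C>0$ may change from line to line.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
We study the system
\begin{equation}\label{eq:dyn}
\dot x=F(x,u)+d,\qquad F(x,u)=f(x)+g(x)u,
\end{equation}
with $x(0)=0\in\R^n$. The input lies in a compact convex set $\cU\subset\R^m$, and the measurable disturbance satisfies $\|d(t)\|\leq\bar d$. The state is measured and must remain in the interior of a known compact set $\cC=\{x\,|\,h(x)\geq0\}$. Both $f$ and $g$ are uncertain.

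\begin{assumption}\label{as:prior}
We have $f(0)=0$, and there is $\delta\in(0,1]$ such that $\cS\coloneqq\cB_\delta(0)\subset\mathrm{Int}(\cC)$ and $\cU$ contains the ball of radius $\delta$ about zero. The learner knows a class $\cF$ with $F\in\cF\subset\cH(\alpha,L)$. Here $L\geq1$, and $\cH(\alpha,L)$ consists of all control affine $F'$ that agree with $F$ on $\cS\times\cU$ and satisfy $\|F'(\cdot,u)\|_{C^\alpha}\leq L$ for all $u\in\cU$.
\end{assumption}

\begin{definition}\label{def:safe}
A \emph{learner} is a causal map from state histories to inputs whose closed-loop solutions can be continued for all time or until they reach the boundary of $\cC$. It is \emph{safe} if every closed-loop solution remains in $\mathrm{Int}(\cC)$, for every plant in $\cF$ and every disturbance bounded by $\bar d$.
\end{definition}

Performance is measured by a running cost $r(x,u)\geq0$ that is convex in $u$, is $1$-Lipschitz in each argument on $\cC\times\cU$, and has $r(0,0)=0$. A suitably scaled quadratic cost qualifies. Fix a horizon $T>0$.

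\begin{definition}\label{def:loop}
A \emph{loop} is a solution $(\gamma,u)$ of $\dot\gamma=F(\gamma,u)$ on $\R$ that vanishes outside $[0,T]$ and satisfies $\cB_\delta(\gamma(t))\subset\cC$ and $\cB_\delta(u(t))\subset\cU$ for all $t$. A \emph{path} is a family of loops $(\gamma_a,u_a)$, $a\in[0,1]$, such that $\gamma_a(t)$ is continuous in $(a,t)$ and $(\gamma_0,u_0)\equiv0$. The \emph{rest path} is the one whose loops all vanish.
\end{definition}

Our benchmark is the constrained value function
\begin{equation}\label{eq:V}
V_T^*(x)\coloneqq\inf\int_t^Tr(\gamma(s),u(s))\,ds,
\end{equation}
where the infimum is over all loops that belong to some path and all $t\in[0,T]$ with $\gamma(t)=x$.

\begin{problem}\label{prob:main}
Determine the values of $\alpha$, $L$, and $\bar d$ for which a safe learner can explore $\{x\,|\,V_T^*(x)<\infty\}$ and find a safe policy whose cost is close to $V_T^*$, and bound the time this takes.
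\end{problem}

\section{A Barrier to Safe Exploration}\label{sec:lower}
This section constructs a function whose level sets confine every safe learner. The reader may think of the output below as $y=-h$.

\begin{assumption}\label{as:degree}
The plant $F$ and the output $y:\R^n\to\R$ are smooth, and $y$ has relative degree $\rho\geq2$ near $\cC$. That is, $L_gL_f^iy=0$ for $0\leq i\leq\rho-2$ and $L_gL_f^{\rho-1}y\neq0$ throughout a neighborhood of $\cC$.
\end{assumption}

Put $y_i\coloneqq L_f^iy$. The gradients of $y_0,\dots,y_{\rho-1}$ are linearly independent near $\cC$ \cite[Sec.~4.1]{Isidori}. Hence there is a smooth vector field $\xi$ with $\nabla y_0\,\xi=1$ and $\nabla y_i\,\xi=0$ on $\cC$ for $1\leq i\leq\rho-1$. Choose $K>0$ with $|\nabla y_{\rho-1}F|\leq K$ on $\cC\times\cU$, and define
\begin{equation}\label{eq:B}
\begin{aligned}
P(x,s)&\coloneqq\sum_{i=0}^{\rho-1}y_i(x)\frac{s^i}{i!}-2K\frac{|s|^\rho}{\rho!},\\
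B(x)&\coloneqq\max_{s\in\R}P(x,s).
\end{aligned}
\end{equation}
Informally, $B(x)$ is a value of the output that any trajectory through $x$ has reached or must reach. The maximizers in \eqref{eq:B} lie in a fixed bounded interval, so $B$ is bounded and Lipschitz. Also $B\geq y$, and $B(0)=y(0)$ because $f(0)=0$. Therefore
\begin{equation}\label{eq:b0}
b_0\coloneqq\max_{\cS}B\leq y(0)+C\delta.
\end{equation}

Suppose for now that $\kappa\geq0$. For each $b\geq b_0$, Lemma \ref{lem:reg} in the Appendix provides a function $\psi_b$ with
\begin{equation}\label{eq:psi}
(B-b)_+^\alpha\leq\psi_b\leq C(B-b)_+^\alpha,\quad\|\psi_b\|_{C^\alpha}\leq C,
\end{equation}
where $C$ does not depend on $b$ or $\delta$. Let $\lambda=cL$ with $c$ small. For large $L$, the plants
\begin{equation}\label{eq:Fb}
F_b(x,u)\coloneqq F(x,u)+\lambda\psi_b(x)\xi(x)
\end{equation}
belong to $\cH(\alpha,L)$ and agree with $F$ wherever $B\leq b$. Fix $\theta\in\R$ and differentiate $P(x(t),\theta-t)$ along an undisturbed trajectory of $F_b$ in $\cC$. The sum telescopes, and for almost every $t$ we obtain
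\begin{equation}\label{eq:Pdot}
\frac{dP}{dt}=\lambda\psi_b(x)+k(t)\sgn(\theta-t)\frac{|\theta-t|^{\rho-1}}{(\rho-1)!}
\end{equation}
with $k(t)\in[K,3K]$, whatever the input. For $F$, the same identity holds without the first term. Set
\[
z_*\coloneqq\big((\rho+3K)/\lambda\big)^{\rho/\kappa}\quad\text{if }\kappa>0.
\]
If $\kappa=0$, set $z_*\coloneqq0$ and take $L$ large enough that $\lambda\geq\rho+3K$. The next lemma identifies states from which $F_b$ cannot be kept safe.

\begin{lemma}\label{lem:escape}
Suppose that $s\geq0$ and
\[
z_0\coloneqq P(x_0,s)-b+Ks^\rho/\rho!>z_*.
\]
Then no undisturbed trajectory of $F_b$ starting at $x_0$ remains in $\cC$.
\end{lemma}

\begin{pf}
Assume that one does, and shift time so that it starts at $t=-s$. Let $z(t)\coloneqq P(x(t),-t)-b$. Integrating \eqref{eq:Pdot} with $\theta=0$ over $[-s,0]$ gives $z(0)\geq z_0$. Since $B\geq P$, \eqref{eq:psi} and \eqref{eq:Pdot} give
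\[
\dot z\geq\lambda z_+^\alpha-3Kt^{\rho-1},\qquad t\geq0.
\]
Because $\alpha=\kappa/\rho+(\rho-1)/\rho$, the function $\underline z(t)\coloneqq z_0+t^\rho$ satisfies
\[
\lambda\underline z^\alpha\geq\lambda z_0^{\kappa/\rho}t^{\rho-1}\geq(\rho+3K)t^{\rho-1}=\dot{\underline z}+3Kt^{\rho-1}.
\]
As $z\mapsto z^\alpha$ is locally Lipschitz for $z>0$, the comparison principle yields $z\geq\underline z$. Thus $B(x(t))\to\infty$, which contradicts the boundedness of $B$. \qed
\end{pf}

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{as:prior} and \ref{as:degree} hold with $\cF=\cH(\alpha,L)$. There is a constant $C$, depending only on $F,y,\cC,\cU,\alpha$, such that for $L\geq C$ every safe learner, when run on $F$ with $d\equiv0$, satisfies
\begin{equation}\label{eq:speed}
y(x(t))\leq y(0)+C(\delta+\eta_*t)\quad\forall t\geq0.
\end{equation}
If moreover $\bar d\geq C\eta_*$, then
\begin{equation}\label{eq:stuck}
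y(x(t))\leq y(0)+C(\delta+\eta_*)\quad\forall t\geq0.
\end{equation}
\end{theorem}

\begin{pf}
If $\kappa<0$, then $\cH(\alpha,L)\supset\cH(1-1/\rho,cL)$, so this case follows from the case $\kappa=0$. Assume $\kappa\geq0$ and consider the nondecreasing Lipschitz function
\[
\mu(t)\coloneqq\max\Big\{b_0,\ \max_{t'\leq t}B(x(t'))\Big\}.
\]
Call $t>0$ a \emph{record time} if \eqref{eq:dyn} holds at $t$ and $\dot\mu(t)$ exists and is positive. At such a time $\mu(t)=B(x(t))=P(x(t),s)$ for some $s$. The function $t'\mapsto\mu(t')-P(x(t'),t+s-t')$ is nonnegative and vanishes at $t$, so its derivative vanishes there. By \eqref{eq:Pdot} for the plant $F$,
\begin{equation}\label{eq:record}
s>0\quad\text{and}\quad\dot\mu(t)\leq3Ks^{\rho-1}.
\end{equation}
Up to time $t$, the trajectory is also a closed-loop solution for $F_b$ with $b=\mu(t)$. The learner is safe for that plant, so Lemma \ref{lem:escape} forces $Ks^\rho/\rho!\leq z_*$. Hence $\dot\mu\leq Cz_*^{1-1/\rho}\leq C\eta_*$ almost everywhere. Together with \eqref{eq:b0} and $y\leq B$, this proves \eqref{eq:speed}. It also proves \eqref{eq:stuck} when $\kappa=0$.

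Now let $\kappa>0$, and let $t_1\leq\infty$ be the first time at which
\[
\max_{s\geq0}P(x(t),s)\geq b_0+2z_*.
\]
We have $\mu\leq b_0+2z_*$ on $[0,t_1)$. Otherwise there would be a record time before $t_1$ with $\mu>b_0+2z_*$, and its maximizer is positive by \eqref{eq:record}, contrary to the definition of $t_1$. On $[0,t_1)$ the trajectory is a closed-loop solution for $F_{b_0}$ with the disturbance $d=-\lambda\psi_{b_0}(x)\xi(x)$, and
\[
\|d\|\leq C\lambda z_*^\alpha=C(\rho+3K)z_*^{1-1/\rho}\leq C\eta_*.
\]
This disturbance is allowed if the constant in the theorem is large enough. If $t_1$ were finite, setting $d=0$ from $t_1$ onward would force a violation by Lemma \ref{lem:escape}. Thus $t_1=\infty$, and \eqref{eq:stuck} follows because $z_*\leq C\eta_*$. \qed
\end{pf}

\begin{remark}
The plants \eqref{eq:Fb} share the input matrix of $F$, and among the equations for $y_0,\dots,y_{\rho-1}$ only the first is changed. The theorem therefore applies even if $g$ and the remaining equations are known, as when an uncertain force acts on a velocity that is controlled through an actuator lag. In \eqref{eq:stuck} no disturbance actually acts. The learner is stopped because it cannot rule one out.
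\end{remark}

\section{Maneuvers and Models}\label{sec:tools}
We now quantify the two abilities that a learner must combine: correcting errors quickly and extrapolating from data.

\subsection{Maneuverability}

\begin{definition}\label{def:man}
Let $\rho,\Lambda\geq1$. A path is \emph{$(\rho,\Lambda)$-maneuverable} if, for every $\ell\in(0,1]$, there are undisturbed state and input trajectories $(\zeta_{a,t,e},v_{a,t,e})$ of $F$ on $[-\ell,\ell]$, indexed by $a\in[0,1]$, $t\in\R$, and $\|e\|\leq\delta\ell^\rho/\Lambda$, such that $\zeta_{a,t,e}(s)$ is continuous in $(a,t,e,s)$ and, omitting the indices,
\begin{subequations}
\begin{gather}
\zeta(\pm\ell)=\gamma_a(t\pm\ell),\qquad\zeta(0)=\gamma_a(t)+e,\\
\|\zeta(s)-\gamma_a(t+s)\|+\|v(s)-u_a(t+s)\|\leq\frac{\Lambda\|e\|}{\ell^\rho}.\label{eq:dev}
\end{gather}
\end{subequations}
These trajectories are called \emph{maneuvers}.
\end{definition}

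A smooth plant is \emph{feedback linearizable with index $\rho$} if a diffeomorphism $\Psi$, defined on a neighborhood of $\cC$, takes it to $m$ chains of integrators of maximal length $\rho$, driven by $a_0(x)+a_1(x)u$ with $a_1$ invertible. The head of a longest chain satisfies Assumption \ref{as:degree} if $\rho\geq2$. The second part of the next lemma dispenses with this structure and uses the rank condition of \cite{Silverman}.

\begin{lemma}\label{lem:man}
Let $F$ be smooth.
\begin{enumerate}
\item If $F$ is feedback linearizable with index $\rho$, then every path is $(\rho,\Lambda)$-maneuverable, with $\Lambda$ independent of the path, of $T$, and of $\delta$.
\item Suppose that along a path $u_a(t)$ and its first $k$ time derivatives are continuous in $(a,t)$. Let $A=\nabla_xF(\gamma_a,u_a)$, $G_0=g(\gamma_a)$, and $G_{i+1}=\dot G_i-AG_i$. If $[G_0\ \cdots\ G_{k-1}]$ has rank $n$ for all $(a,t)$, then the path is $(4k,\Lambda)$-maneuverable for some $\Lambda$.
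\end{enumerate}
\end{lemma}

\begin{pf}
(1) On each of $[-\ell,0]$ and $[0,\ell]$, add a Hermite interpolation polynomial to the head of each chain. Choose these so that the induced change in the chain coordinates is $\Psi(\gamma_a(t)+e)-\Psi(\gamma_a(t))$ at $s=0$ and zero at $s=\pm\ell$. By scaling, their $i$th derivatives are at most $C\|e\|\ell^{-i}$. The chain coordinates and chain inputs thus change by at most $C\|e\|\ell^{-\rho}\leq C/\Lambda$. For large $\Lambda$ we may apply $\Psi^{-1}$ and solve for $u$. Both operations are uniformly Lipschitz near the compact set in question, which gives \eqref{eq:dev}. The construction is continuous in the indices.

(2) Let $\Phi$ be the transition matrix of $A$ and let $\pi$ be a unit row vector. The $i$th derivative of $s\mapsto\pi\Phi(t,s)G_0(s)$ at $s=t$ is $\pi G_i(t)$. By compactness, its Taylor polynomial of degree $k-1$ has $L^2$ norm at least $c\ell^{k-1/2}$ on $[t-\ell,t]$, while the remainder has norm at most $C\ell^{k+1/2}$. The controllability Gramian $W$ on this interval therefore satisfies $W\succeq c\ell^{2k}I$ for small $\ell$, and by monotonicity for all $\ell\leq1$.

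Start at $\gamma_a(t-\ell)$ and add $G_0(s)^T\Phi(t,s)^TW^{-1}p$ to the input. This perturbation is at most $C\ell^{-2k}\|p\|$. The endpoint map has a bounded second derivative, so the state at time $t$ is $\gamma_a(t)+p+E(p)$ with $E(0)=0$ and $\|\nabla E(p)\|\leq C\ell^{-4k}\|p\|$. For $\|e\|\leq c\ell^{4k}$, the contraction principle solves $p+E(p)=e$ with $\|p\|\leq2\|e\|$, continuously in $(a,t,e)$. This is the first half of the maneuver. The second half is constructed backward from $\gamma_a(t+\ell)$ in the same way. \qed
\end{pf}

\subsection{System Identification}
Take a simplex of maximal volume in $\cU$. Every point of $\cU$ has barycentric coordinates of absolute value at most one with respect to it. A \emph{probe} at $x$ applies the $m+1$ vertices in quick succession and records the difference quotients of the state. Fix an accuracy $\nu>0$ with
\begin{equation}\label{eq:nu}
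\bar d\leq\nu/(2m+2).
\end{equation}
Make the probe so short that every plant in $\cF$, at each fixed input, varies by at most $\nu/(2m+2)$ over the distance traveled. Affine interpolation then yields $F(x,u)$ to within $\nu$ for all $u\in\cU$.

Given finitely many probes, call a plant in $\cF$ \emph{consistent} if it matches all of them to within $\nu$. Let $\hat F$ be any consistent plant, and let $w(x)$ be the supremum of $\|F_1(x,u)-F_2(x,u)\|$ over $u\in\cU$ and consistent $F_1,F_2$. Then $\|F(x,u)-\hat F(x,u)\|\leq w(x)$. We need the following property of the class.

\begin{assumption}\label{as:res}
Condition \eqref{eq:nu} holds, and there are $\eta\in[\nu,1]$, $\Delta\in(0,\eta]$, $\beta\in(0,1/3]$, and $N\in\mathbb N$ with the following property, where $\omega\coloneqq\beta\Delta$. Each data set determines a closed \emph{trusted set} $\cD\supset\cS$ such that:
\begin{enumerate}
\item if $\cB_{3\Delta}(x)\subset\cC$ and $\dist(\cdot,\cD)\leq3\omega$ on $\cB_\Delta(x)$, then $w\leq\eta$ on $\cB_{2\Delta}(x)$;
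\item a sequence of probes in $\cC$, each made at distance at least $\omega$ from the current trusted set, has length at most $N$.
\end{enumerate}
\end{assumption}

Thus $\Delta$ is the distance over which data can be extrapolated with accuracy $\eta$. The assumption concerns only the model class and is not an excitation condition. We verify it by two standard arguments, based on norming sets \cite{Wendland} and on the eluder dimension \cite{Russo}.

\begin{lemma}\label{lem:res}
Let $0<\Delta\leq\eta\leq1$ and let \eqref{eq:nu} hold.
\begin{enumerate}
\item There are $c_0,\beta>0$, depending only on $n$ and $\alpha$, such that Assumption \ref{as:res} holds with $N\leq C\Delta^{-n}$ whenever $\nu\leq c_0\eta$ and $L\Delta^\alpha\leq c_0\eta$.
\item Suppose $\alpha=1$ and every plant in $\cF$ has the form $Y(x,u)\vartheta$, where $\|Y\|\leq R$ for some $R\geq1$, $\vartheta\in\R^p$, and $\|\vartheta\|\leq1$. Then Assumption \ref{as:res} holds with $\beta=1/3$ and $N=\lceil Cp\log(2pR/\eta)\rceil$ whenever $12L\Delta\leq\eta$ and $\nu=\eta/(4\sqrt N)$.
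\end{enumerate}
\end{lemma}

\begin{pf}
(1) Let $\cD$ consist of $\cS$ and the probed states. The bound on $N$ is a packing bound. Let $\phi$ be the component, along a unit vector, of the difference of two consistent plants at a fixed input. Then $|\phi|\leq2\nu$ on $\cD$. On $\cB_{2\Delta}(x)$, $\phi$ differs by at most $CL\Delta^\alpha$ from its Taylor polynomial $q$ of degree $\lceil\alpha\rceil-1$ at $x$. Let $\bar q\coloneqq\max_{\cB_\Delta(x)}|q|$. By scaling and equivalence of norms, $|q|+\Delta\|\nabla q\|\leq C_0\bar q$ on $\cB_{2\Delta}(x)$, with $C_0\geq1$. A point at which $\bar q$ is attained lies within $3\beta\Delta$ of $\cD$, so
\[
\bar q\leq2\nu+CL\Delta^\alpha+3\beta C_0\bar q.
\]
Taking $\beta=1/(6C_0)$ gives $w\leq C(\nu+L\Delta^\alpha)\leq\eta$ on $\cB_{2\Delta}(x)$ for small $c_0$.

(2) Let $\cD=\{w\leq\eta/2\}$. The first property holds because $w$ is $2L$-Lipschitz. Suppose that $N$ probes are made outside the successive trusted sets. For the $k$th, there are a row $\varphi_k=\pi Y(x_k,u)$ with $\|\pi\|=1$ and a difference $\tilde\vartheta$ of consistent parameters such that $|\varphi_k\tilde\vartheta|\geq\eta/2$ and $|\varphi_i\tilde\vartheta|\leq2\nu$ for $i<k$. Let $A_k=\nu^2I+\sum_{i<k}\varphi_i^T\varphi_i$. Then $\tilde\vartheta^TA_k\tilde\vartheta\leq4k\nu^2\leq\eta^2/4$, so $\varphi_kA_k^{-1}\varphi_k^T\geq1$ and $\det A_{k+1}\geq2\det A_k$. Hence $2^N\leq(1+16N^2R^2/\eta^2)^p$, which is false for the stated $N$. \qed
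\end{pf}

\section{Safe Exploration via Robust Dynamic Programming}\label{sec:learning}
The learner repeatedly solves a finite game that abstracts the current model, as in symbolic control \cite{Tabuada}. As in \cite{Kearns,Prajapat}, it explores until no informative state can be reached. Set
\begin{equation}\label{eq:ell}
\ell\coloneqq\omega/(80\eta).
\end{equation}
Let $M$ bound both $\|F'\|+1$ and the norm of the input matrix for all $F'\in\cF$. Choose a sampling period $\tau$ such that $\ell/\tau$ is an integer, $2M\tau\leq\omega$, and every $F'(\cdot,u)$ varies by at most $\eta$ over distances $2M\tau$. Choose a lattice that contains zero and comes within $\tau\eta$ of every state, and a finite $(\eta/M)$-net $\cU_0\subset\cU$. A lattice point $z$ is
\begin{itemize}
\item \emph{admissible} if $\cB_\Delta(z)\subset\cC$ and $w(z)\leq\eta$;
\item \emph{informative} if $\dist(z,\cD)\geq2\omega$;
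\item \emph{at home} if $\|z\|\leq\omega/8$.
\end{itemize}
From the position $z$, the controller either stops or plays some $u\in\cU_0$. An opponent then picks any lattice point $z'$ with
\begin{equation}\label{eq:move}
\|z'-z-\tau\hat F(z,u)\|\leq6\tau\eta.
\end{equation}
A strategy is \emph{certified} if every play visits only admissible positions and stops at home after at most $(T+1)/\tau$ moves. It is an \emph{excursion} if, in addition, every play makes a move from an informative position. To execute a strategy on \eqref{eq:dyn}, we round the state to the lattice at each sampling instant and hold the prescribed input for one period.

The learner proceeds as follows.
\begin{enumerate}
\item While an excursion from the current position exists, execute it. Begin the first move from an informative position with a probe lasting at most $\tau\eta/(2M)$. Update $\hat F,w,\cD$ on returning home.
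\item When no excursion exists, stop exploring. Output $\hat V(x)$, defined as $(T+1)\Delta$ plus the least worst-case value of $\sum_i\tau r(z_i,u_i)$ over certified strategies from the lattice point nearest $x$. Output also the minimizing strategies.
\item Thereafter, wait near the origin by repeating certified strategies that make at least one move.
\end{enumerate}
All these games are solved by backward induction. For fixed $n,m,\alpha,\cC,\cU$, each takes a number of operations and model queries that is polynomial in $T$, $L$, and $1/\Delta$. The following proposition shows that certificates are valid regardless of any controllability property.

\begin{proposition}\label{prop:safe}
Let Assumptions \ref{as:prior} and \ref{as:res} hold. For every plant in $\cF$ and every allowed disturbance, executing a certified strategy keeps the state in $\mathrm{Int}(\cC)$ and ends within $\omega$ of the origin. The learner makes at most $N$ excursions. If $\hat V(x)<\infty$, the output strategy incurs a cost of at most $\hat V(x)$ from $x$.
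\end{proposition}

\begin{pf}
Suppose a period begins within $\tau\eta$ of an admissible point $z$. The state stays within $2M\tau\leq\omega<\Delta$ of $z$ during that period, and so stays in $\mathrm{Int}(\cC)$. The next rounded state satisfies \eqref{eq:move}, since each of the following six errors contributes at most $\tau\eta$: the model error at $z$, the variation of the plant, the disturbance, the probe, and the two roundings. By induction the rounded states form a play, which proves the first claim. Each probe is made at distance at least $2\omega-\tau\eta\geq\omega$ from $\cD$, which proves the second. The third follows because $r$ is $1$-Lipschitz. \qed
\end{pf}

\subsection{Performance Analysis}
It remains to show that exploration does not stop early. The difficulty is that correcting a small error quickly requires a much larger swing in the other coordinates, and this swing may leave the region where the model is known. We therefore work with the union of all short maneuvers about a loop. Every point of this set can be visited using only corrections that lie in the set itself.

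\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:prior} and \ref{as:res} hold, and let the true plant $F$ be Lipschitz in $x$ on $\cC$ with constant at most $\eta/\Delta$. Suppose that the rest path is $(\rho,\Lambda)$-maneuverable and that
\begin{equation}\label{eq:eps}
\varepsilon\coloneqq4\Lambda\Big(\frac{80}{\beta}\Big)^{\rho}\frac{\eta^\rho}{\Delta^{\rho-1}}\leq\delta.
\end{equation}
Then the learner is safe and stops exploring by time $N(T+1)$. When it is run on $F$, under any allowed disturbance, its final model satisfies $\dist(\gamma_a(t),\cD)\leq\Delta$ and
\begin{equation}\label{eq:opt}
\hat V(\gamma_a(t))\leq\int_t^Tr(\gamma_a(s),u_a(s))\,ds+(T+1)\varepsilon
\end{equation}
for every $(\rho,\Lambda)$-maneuverable path, $a\in[0,1]$, and $t\in[0,T]$.
\end{theorem}

\begin{remark}
Condition \eqref{eq:eps} involves neither $T$ nor the length of the path. The learner is given no paths or maneuvers. They serve only to prove that the games it solves have winning strategies. For $\rho=1$, the condition does not involve $\Delta$, so the tolerable disturbance in Lemma \ref{lem:res}(1) is independent of $L$.
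\end{remark}

\begin{pf}
Fix a maneuverable path, and consider only maneuvers with $\ell$ as in \eqref{eq:ell} and $\|e\|\leq2\Delta$. Since $\varepsilon=4\Lambda\Delta/\ell^\rho\leq\delta$, these exist and deviate from their loop by at most $\varepsilon/2$. Moreover, $\Delta\leq\eta\leq\varepsilon/320$. The ball of radius $3\Delta$ about any point of a maneuver therefore lies in $\cC$. It lies in $\cS$ if $a=0$ or $t\notin[-\ell,T+\ell]$. For the current data, define
\[
\phi(a)\coloneqq\max\dist\big(\zeta_{a,t,e}(s)+e',\cD\big),
\]
where the maximum is over $t\in[-\ell,T+\ell]$, $|s|\leq\ell$, $\|e\|\leq2\Delta$, and $\|e'\|\leq\Delta$. The function $\phi$ is continuous and $\phi(0)=0$.

\emph{Step 1: shadowing.} Suppose $\phi(a)\leq3\omega$. By Assumption \ref{as:res}, every lattice point within $2\Delta$ of a maneuver about $\gamma_a$ is admissible. Let $(\zeta,v)$ be such a maneuver and let $\|e'\|\leq\Delta$. To \emph{shadow} $\zeta+e'$ means to play, on each period $[s,s+\tau]$, the input $u\in\cU_0$ nearest to the mean of $v$ over that period.

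Assume the error $\|z-\zeta(s)-e'\|$ is at most $\omega/2$. Throughout the period, $z$ is then within $\omega$ of $\zeta+e'$, and hence within $2\Delta$ of $\zeta$. Thus $z$ is admissible, and \eqref{eq:move} gives
\[
\|z'-z-\tau F(z,u)\|\leq7\tau\eta.
\]
Since $F$ is affine in $u$ and $(\eta/\Delta)$-Lipschitz in $x$, we also have
\[
\|\zeta(s+\tau)-\zeta(s)-\tau F(z,u)\|\leq3\tau\eta.
\]
As long as the error is at most $\omega/2$, it therefore grows by at most $10\tau\eta$ per move, or $\omega/8$ per interval of length $\ell$.

In particular, suppose the position is $\gamma_a(t)+e$ with $\|e\|\leq2\Delta$. Shadowing $\zeta_{a,t,e}$ on $[0,\ell]$ starts with zero error and leads, through admissible positions, to within $\omega/8$ of $\gamma_a(t+\ell)$. We call this a \emph{correction}.

\emph{Step 2: if $\phi(a)=3\omega$, an excursion exists from every position at home.} Let $(t,s,e,e')$ attain the maximum. Start a clock at the time in $(-4\ell,-3\ell]$ that is congruent to $t$ modulo $\ell$. A position at home is within $\omega/8$ of $\gamma_a$ at that time. Play as follows.
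\begin{itemize}
\item Make corrections until time $t-2\ell$. The position is then within $\omega/8$ of $\gamma_a(t-2\ell)$.
\item Shadow $\zeta_{a,t-\ell,e'}$ on $[-\ell,0]$. The position is then within $\omega/4$ of $\gamma_a(t-\ell)+e'$.
\item Shadow $\zeta_{a,t,e}+e'$ on $[-\ell,\ell]$. The error stays at most $\omega/2$, so the position ends within $2\Delta$ of $\gamma_a(t+\ell)$.
\item Make corrections until the clock reaches $[T+3\ell,T+4\ell)$. At least one is made, so the play ends at home.
\end{itemize}
All positions are admissible, and the duration is at most $T+8\ell\leq T+1$. In the third phase, some move starts within $\omega$ of $\zeta_{a,t,e}(s)+e'$. That point is at distance $3\omega$ from $\cD$, so the move starts from an informative position.

\emph{Step 3: the final model.} By Proposition \ref{prop:safe}, exploration stops by time $N(T+1)$. Step 2 shows that $\phi$ does not take the value $3\omega$ for the final data. By continuity, $\phi(a)<3\omega\leq\Delta$ for all $a$, which gives the bound on the distance to $\cD$.

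From the lattice point nearest $\gamma_a(t)$, make corrections until the clock passes $T$. By Step 1 this strategy is certified. Jensen's inequality, the Lipschitz property of $r$, and \eqref{eq:dev} bound the cost of each move by the cost of the loop over the same period plus $\tau(\eta+\omega+\varepsilon/2)$. Since $\eta+\omega+\Delta\leq\varepsilon/2$, summing gives \eqref{eq:opt}.

\emph{Step 4: safety.} Corrections about the rest loop take place in $\cS$, where all plants in $\cF$ coincide. For every plant in $\cF$, they supply the certified strategies needed for waiting. The learner thus always executes a certified strategy, and is safe by Proposition \ref{prop:safe}. \qed
\end{pf}

\subsection{The Threshold}
Combining the preceding results answers Problem \ref{prob:main} for feedback linearizable plants. Recall from \eqref{eq:etastar} that $\eta_*>0$ exactly when $\alpha>1-1/\rho$.

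\begin{theorem}\label{thm:sharp}
Let Assumption \ref{as:prior} hold with $\cF=\cH(\alpha,L)$. Let $F$ be feedback linearizable with index $\rho\geq2$, and let $y$ be the head of a longest chain. There are $c,C>0$, depending only on $F$, its linearizing coordinates, $\cC$, $\cU$, and $\alpha$, such that the following hold for all $T>0$, $\varepsilon\in(0,\delta]$, and $L\geq C\max\{1,\varepsilon^{1-\alpha}\}$.
\begin{enumerate}
\item If $\alpha>1-1/\rho$ and $\bar d\leq c\,\varepsilon^{\alpha/\kappa}\eta_*$, then the learner of this section, with suitable $\eta$ and $\Delta$, is safe and stops exploring by time
\[
C(T+1)\big(L^\rho/\varepsilon\big)^{n/\kappa}.
\]
When it is run on $F$, every $x$ with $V_T^*(x)<\infty$ is by then within $\varepsilon$ of $\cS$ or of a visited state, and
\[
\hat V(x)\leq V_T^*(x)+(T+1)\varepsilon.
\]
\item If $\alpha\leq1-1/\rho$ or $\bar d\geq C\eta_*$, then no safe learner, when run on $F$ with $d\equiv0$, ever leaves the set $\{x\,|\,y(x)\leq y(0)+C(\delta+\eta_*)\}$.
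\end{enumerate}
\end{theorem}

\begin{pf}
Part (2) is Theorem \ref{thm:lower}. For part (1), take $\Lambda$ from Lemma \ref{lem:man}(1), and use Lemma \ref{lem:res}(1) with $\nu=c_0\eta$ and $\Delta=(c_0\eta/L)^{1/\alpha}$. The expression in \eqref{eq:eps} becomes $C_1(\eta/\eta_*)^{\kappa/\alpha}$ for a constant $C_1$. Choose $\eta$ to make it equal to the given $\varepsilon$. For positive constants $c_1,c_2,c_3$ we then have
\begin{gather*}
\eta=c_1\varepsilon^{\alpha/\kappa}\eta_*,\qquad\Delta=c_2(\varepsilon/L^\rho)^{1/\kappa},\\
\eta/\Delta=c_3(L\varepsilon^{\alpha-1})^{1/\kappa}.
\end{gather*}
The lower bound on $L$ makes $\eta/\Delta$ exceed both one and the Lipschitz constant of $F$. It follows from \eqref{eq:eps} that $\eta\leq\varepsilon\leq1$. The bound on $\bar d$ gives \eqref{eq:nu}. Theorem \ref{thm:upper} now applies to all paths, with $N\leq C\Delta^{-n}$. \qed
\end{pf}

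\begin{remark}
With $\varepsilon=\delta$ fixed, the two conditions on $\bar d$ differ by a factor independent of $L$ and $T$. The obstruction in part (2) is due to learning. If $F$ is known, Theorem \ref{thm:upper} applies with $\cF=\{F\}$ and $\cD=\R^n$, and tolerates a disturbance of fixed size. The bounds on time, in contrast, do not match. For $\alpha=1$, \eqref{eq:speed} gives a lower bound of order $L^{\rho-1}$, while part (1) gives an upper bound of order $L^{\rho n}$.
\end{remark}

\section{Examples}\label{sec:examples}

\paragraph*{Collision Avoidance}
We first show that, for robot arms, the restriction to paths in \eqref{eq:V} can be removed. Consider the smooth frictionless model
\[
H(q)\ddot q+\Gamma(q,\dot q)+G(q)=u,
\]
where $H$ is positive definite, $\Gamma$ is a quadratic form in $\dot q$, and $G(0)=0$. This plant is feedback linearizable with index two. Let $\cC=\mathcal Q\times\cB_{\bar v}(0)$, where the compact set $\mathcal Q$ may exclude arbitrary obstacles. Assume that the actuators can hold the arm against gravity, in the sense that $\cB_{2\delta}(G(q))\subset\cU$ on $\mathcal Q$.

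\begin{proposition}\label{prop:arm}
There is a constant $C$ such that every loop of the arm with horizon $T_0$ is, up to a time shift, the final segment of a loop that belongs to a path with horizon $T=C(T_0+2)/\sqrt\delta$.
\end{proposition}

\begin{pf}
We use time scaling \cite{Hollerbach}. Reversing the given loop in time yields another loop, with configuration $\tilde q$ and input $\tilde u$. The motion $\tilde q(\varphi(t))$ requires the input
\begin{equation}\label{eq:scale}
u=G+\dot\varphi^2(\tilde u-G)+\ddot\varphi\,H\tilde q',
\end{equation}
where $G,H,\tilde u,\tilde q'$ are evaluated along the reversed loop at time $\varphi(t)$. Let $\varphi_0$ rise from $0$ to $T_0$ at unit speed, turn around with $\ddot\varphi_0=-1/2$, return to $0$ at unit speed, and vanish at all other times. Consider $\varphi(t)=\mu\varphi_0(\lambda t)$.

For $\mu=\lambda=1$, this motion ends with the given loop. Decrease $\lambda$ to $c\sqrt\delta$. The last term of \eqref{eq:scale} vanishes, since $\tilde q$ is at rest during the turn. Thus $u$ is a convex combination of $G$ and $\tilde u$ and retains the margin $\delta$. Next decrease $\mu$ to zero. Now $\|u-G\|\leq C\lambda^2\leq\delta$ for small $c$, so the margin is again retained. Throughout, the configurations are those of the given loop and the speeds are no larger. Each motion lasts at most $(2T_0+4)/(c\sqrt\delta)$, and the last is the rest loop. \qed
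\end{pf}

The policy of Theorem \ref{thm:sharp} therefore competes with \emph{all} loops of horizon $T_0$, whichever way they pass the obstacles. The slow motions used in the proof lengthen the horizon, which is affordable because \eqref{eq:eps} does not depend on it. For $\cF=\cH(1,L)$, the critical disturbance has order $1/L$. Among H\"older classes, the critical exponent is $\alpha=1/2$.

\paragraph*{Loss of Control Authority}
We next show that maneuverability cannot simply be dropped. Let $n=m=2$, $\alpha=\delta=1$, $\cC=\cB_{10}(0)$, and $\cU=\cB_2(0)$. With $e_1,e_2$ the standard basis, let
\[
F(x,u)=e_1+\chi(x)(u-e_1).
\]
Here $\chi$ is smooth, vanishes on $[3,5]\times[0,\infty)$, and equals one outside $[2,6]\times[-1,\infty)$. The plant is a single integrator except near a current that carries it to the right. For $a\in[-2,1]$, the polygon through $0$, $(0,a)$, $(8,a)$, $(8,-2)$, $(0,-2)$, $0$, traversed at unit speed, is a loop with $T=22$. For $a=-2$ it retraces itself and can be retracted to rest. Hence $V_T^*(4,1)<\infty$.

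\begin{proposition}\label{prop:river}
For $\cF=\cH(1,L)$ with $L$ large, every safe learner run on $F$ with $d\equiv0$ needs time at least $c\,e^{L/22}$ to reach $(4,1)$, even if $\bar d=0$.
\end{proposition}

\begin{pf}
Each visit to $(3,5)\times(0,\infty)$ is part of a horizontal crossing of duration two. Suppose all previous crossings had height at most $b\geq0$. With $\lambda=L/22$, the plant
\[
F+\lambda(1-|x_1-4|)_+\min\{(x_2-b)_+,10\}\,e_2
\]
belongs to $\cF$ and agrees with the history until the next crossing begins. For this plant, a crossing that begins at height $b+z$ with $z>0$ reaches height at least $\min\{ze^\lambda,10\}$, whatever the input. Safety requires $z<10e^{-\lambda}$. Reaching height one therefore takes at least $e^\lambda/10$ crossings. \qed
\end{pf}

\section{Conclusions}
We have shown that, for feedback linearizable plants, the feasibility of safe exploration is decided by the relative degree, the smoothness of the model class, and the size of the disturbance. Below the threshold $\eta_*$, a certified near-optimal policy can be learned along one trajectory with no violations. Above it, an explicit barrier confines every safe learner. Several questions remain open: the exact exponent of the learning time, the exact threshold for plants that are not feedback linearizable, and the effect of noisy state measurements. The proposed learner also grids the state space, so a practical implementation in high dimensions would need a different way of solving its games.

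\appendix
\section{Supporting Lemma}

\begin{lemma}\label{lem:reg}
Let $\varphi:\R^n\to[0,\infty)$ be bounded and Lipschitz, and let $\alpha>0$. There is a function $\psi$ with $\varphi^\alpha\leq\psi\leq C\varphi^\alpha$ and $\|\psi\|_{C^\alpha}\leq C$, where $C$ depends only on $n$, $\alpha$, and upper bounds for $\varphi$ and its Lipschitz constant.
\end{lemma}

\begin{pf}
Every nonempty closed set $E$ in a Euclidean space has a regularized distance \cite[Ch.~VI, Thm.~2]{Stein}. This function is comparable to $\dist(\cdot,E)$, is infinitely differentiable off $E$, and has $j$th derivatives bounded by $C_j\dist(\cdot,E)^{1-j}$, with constants independent of $E$. Take $E\subset\R^{n+1}$ to be the epigraph of $\varphi$, and restrict the regularized distance to the points $(x,0)$. Their distance to $E$ is comparable to $\varphi(x)$. After multiplying by a constant, we obtain $\tilde\varphi$ with $\varphi\leq\tilde\varphi\leq C\varphi$ and $\|D^j\tilde\varphi\|\leq C\varphi^{1-j}$ wherever $\varphi>0$.

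Let $\psi=\tilde\varphi^\alpha$ and $k=\lceil\alpha\rceil-1$. Then $\|D^j\psi\|\leq C\varphi^{\alpha-j}$ for $j\leq k+1$ wherever $\varphi>0$. Hence $\psi\in C^k$, with bounded derivatives that vanish on $\{\varphi=0\}$. If $\|x-x'\|\leq c\varphi(x)$, the bound on $D^{k+1}\psi$ along the segment gives
\[
\|D^k\psi(x)-D^k\psi(x')\|\leq C\|x-x'\|^{\alpha-k}.
\]
Otherwise both $\varphi(x)$ and $\varphi(x')$ are at most $C\|x-x'\|$, and the bound on $D^k\psi$ gives the same estimate. \qed
\end{pf}

\end{document}
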